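# Limits and Interpolation of Pseudoconcave Vector Functions: a Threshold at Three Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far the scalar relationship between pseudoconcavity and quasiconcavity extends to the pseudoconcave vector functions of Cambini and Martein. With at most two criteria, the continuous limits of $(C,\mathrm{Int}(C))$-pseudoconcave functions are exactly the continuous locally $(C,C)$-quasiconcave functions. We prove that for a polyhedral ordering cone of dimension at least three, on a bounded domain of dimension at least two, no condition tested near a fixed number of lines characterizes these limits. With four criteria and the Paretian cone, even a piecewise linear $(C,C)$-quasiconcave function may fail to be a limit. Finally, for the Paretian cone and any fixed number $m\ge3$ of criteria, it is NP-hard to decide whether a finite table of values comes from a pseudoconcave function, the number of variables being part of the input.

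**Keywords** Vector Optimization, Generalized Concavity, Approximation, Computational Complexity.

**AMS 2020 Math. Subj. Class.** 26B25, 90C29, 68Q17

## 1 Introduction

Scalar pseudoconcavity and quasiconcavity are related in two ways. A pseudoconcave function is quasiconcave, and a continuous quasiconcave function is a limit of pseudoconcave ones. Results of the second kind go back to the approximation of convex preferences [9]. They show that quasiconcavity contains everything in pseudoconcavity that survives a passage to the limit.

For vector functions the first relationship fails [2]. Cambini and Martein [4] recovered it by introducing local quasiconcavity, which also enters their first and second order characterizations. We ask whether the second relationship can be recovered, by their concept or by any other of the same kind.

The closest earlier results are positive. R. Cambini [3] proved that continuous bicriteria $(C,C)$-quasiconcave functions are quasiconcave in the sense of Luc. Ivanov [8] proved that a function satisfying a first order quasiconcavity condition is pseudoconcave exactly when its critical points are weakly efficient. We know of no earlier study of the limits or of the finite restrictions of this class.

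For one or two criteria, local quasiconcavity does describe the limits (Theorem 3). For four criteria and the Paretian cone, a quasiconcave function need not be a limit (Theorem 4).

Our main result shows that a different definition cannot help. For every polyhedral cone of dimension at least three and every $k$, there is a smooth function of two variables which is not a limit, but which coincides with a limit near any $k$ lines (Theorem 5).

The same threshold appears for finite data. For the Paretian cone and a variable dimension of the domain, consider the problem of distinguishing tables which can be interpolated from tables which cannot even be approximated. It is polynomial for two criteria and NP-hard from three criteria on (Theorem 6).

## 2 Definitions and preliminary results

Throughout the paper:

i) $A\subseteq\mathbb R^n$ is a nonempty open convex set,

ii) $C\subset\mathbb R^m$ is a closed convex pointed cone with interior points, and $C^+$ is its positive polar,

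iii) $C^*$, $C^1$, $C^2$ are cones lying between $\mathrm{Int}(C)$ and $C$,

iv) $y\succeq y'$ means $y-y'\in C$, and $y\succ y'$ means $y-y'\in\mathrm{Int}(C)$.

Smooth means $C^\infty$, and errors in $\mathbb R^m$ are measured in the maximum norm. The following concepts are taken from [2,4].

**Definition 1.** A differentiable $f:A\to\mathbb R^m$ is *$(C^*,\mathrm{Int}(C))$-pseudoconcave* if, for all distinct $x,y\in A$,
$$f(y)\in f(x)+C^*\quad\Longrightarrow\quad J_f(x)(y-x)\in\mathrm{Int}(C).$$
We denote this class by $\mathcal P(C^*)$.

**Definition 2.** A function $f$ is *$(C^1,C^2)$-quasiconcave* if, for all distinct $x,y\in A$ with $f(y)\in f(x)+C^1$, we have $f(x+\lambda(y-x))\in f(x)+C^2$ for all $\lambda\in(0,1)$. It is *locally $(C^1,C^2)$-quasiconcave* if the conclusion holds for all sufficiently small $\lambda>0$.

We take limits in the pointwise sense.

**Definition 3.** The class $\mathcal L(C^*)$ consists of the continuous $f:A\to\mathbb R^m$ such that, for every finite $X\subset A$ and every $\varepsilon>0$, some $g\in\mathcal P(C^*)$ differs from $f$ by less than $\varepsilon$ on $X$.

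Note that $\mathcal P(C)\subseteq\mathcal P(C^*)\subseteq\mathcal P(\mathrm{Int}(C))$, and likewise for $\mathcal L$. Our constructions will belong to the smallest class, while our obstructions will apply to the largest. All the obstructions come from the next result.

**Theorem 1.** *Let $g\in\mathcal P(\mathrm{Int}(C))$, and let $x$ lie strictly between two points $z,y\in A$. If $g(y)\succ g(x)$, then $g(x)\succ g(z)$.*

*Proof.* Put $\phi(t)=g(z+t(x-z))$. Let $t_0$ be the infimum of the $t\in[0,1]$ such that $g(y)\succ\phi$ on $[t,1]$. By continuity $t_0<1$. Pseudoconcavity gives $\phi'(t)\in\mathrm{Int}(C)$ on $(t_0,1]$. By the mean value theorem, $\alpha^T\phi(1)>\alpha^T\phi(t_0)$ for every nonzero $\alpha\in C^+$, that is, $\phi(1)\succ\phi(t_0)$. Hence $g(y)\succ\phi(t_0)$, and continuity forces $t_0=0$. ∎

In particular, a form of local quasiconcavity passes to the limit.

**Theorem 2.** *Every $f\in\mathcal L(\mathrm{Int}(C))$ is locally $(\mathrm{Int}(C),C)$-quasiconcave.*

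*Proof.* Let $f(y)\succ f(x)$ and $x_\lambda=x+\lambda(y-x)$. For small $\lambda>0$ we have $f(y)\succ f(x_\lambda)$. Every $g\in\mathcal P(\mathrm{Int}(C))$ close enough to $f$ on $\{x,x_\lambda,y\}$ satisfies $g(y)\succ g(x_\lambda)$, and so $g(x_\lambda)\succ g(x)$ by Theorem 1. In the limit, $f(x_\lambda)\succeq f(x)$. ∎

## 3 Limits and Quasiconcavity

For two criteria the scalar picture is intact. The next theorem combines a local version of the bicriteria result in [3] with a standard scalar approximation. We include the proof for comparison with what follows.

**Theorem 3.** *Let $m\le2$, and choose coordinates in which $C=\mathbb R^m_+$. For a continuous $f$ the following conditions are equivalent:*

*i) $f\in\mathcal L(C)$,*

*ii) every component of $f$ is quasiconcave,*

*iii) $f$ is locally $(C,C)$-quasiconcave.*

*Proof.* ii) ⇒ iii) This follows from the definitions.

iii) ⇒ ii) Suppose that $f_1$ is not quasiconcave. By continuity there are distinct points $x,y$ with $f_1(x)=f_1(y)$ and $f_1<f_1(x)$ on the open segment between them. Since there is at most one other component, $f(x)$ and $f(y)$ are comparable, say $f(y)\succeq f(x)$. This contradicts iii).

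i) ⇒ ii) Every member of $\mathcal P(C)$ is locally $(C,C)$-quasiconcave [4, Theorem 3], so its components are quasiconcave. This property passes to pointwise limits.

ii) ⇒ i) Let $X$ be finite and let $\varphi$ be a component of $f$. Then
$$x\notin\mathrm{conv}\{y\in X:\varphi(y)>\varphi(x)\}\qquad\forall x\in X.\tag{1}$$
By (1), the minimum of $\varphi$ on any nonempty $Y\subseteq X$ is attained at a vertex of $\mathrm{conv}\,Y$. We can therefore list $X$ as $x_1,\dots,x_N$ so that $\varphi(x_l)$ is nondecreasing and $x_l\notin\mathrm{conv}\{x_{l+1},\dots,x_N\}$.

For $l<N$ choose an affine function $\ell_l$ which is positive at $x_l$ and negative at all later points, and put
$$u(x)=-\|x\|^2-\sum_{l<N}M_l\max\{0,\ell_l(x)\}^2 .$$
Choosing $M_{N-1},\dots,M_1>0$ large enough, in this order, gives $u(x_1)<\dots<u(x_N)$. Hence there is a smooth $\Psi$ with $\Psi'>0$ such that $\Psi\circ u$ is as close to $\varphi$ on $X$ as we wish. Since $u$ is strictly concave, $\Psi\circ u$ is strictly pseudoconcave. A function with strictly pseudoconcave components belongs to $\mathcal P(C)$. ∎

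With more criteria, even global $(C,C)$-quasiconcavity is insufficient. The proof uses a closed polygon with prolonged sides, a device borrowed from Tartar's square in directional convexity [12].

**Theorem 4.** *Let $C=\mathbb R^4_+$. There are a continuous piecewise linear $(C,C)$-quasiconcave function $f:\mathbb R^3\to\mathbb R^4$ and twelve points such that every $g\in\mathcal P(\mathrm{Int}(C))$ differs from $f$ by at least $1/20$ at one of them.*

*Proof.* The map $\sigma(x)=(-x_2,-x_3,-x_1)$ has order six and reverses the componentwise order of $\mathbb R^3$. With indices modulo six, put
$$b_0(x)=\min\{3-x_1,\ x_2-1,\ x_3+3,\ -1-x_3\},\qquad \ell_0(x)=-2x_1+x_2-2x_3-18,$$
and $b_i=b_0\circ\sigma^{-i}$, $\ell_i=\ell_0\circ\sigma^{-i}$. In particular,
$$\ell_1(x)=-x_1+2x_2+2x_3-18,\qquad \ell_2(x)=-2x_1-2x_2+x_3-18 .$$
Define
$$\varphi=\max\Big\{0,\ \max_i\min\{b_i,\ell_i,\ell_{i+1}\}\Big\},\qquad f(x)=(x_1,x_2,x_3,\varphi(x)).$$
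Then $0\le\varphi\le1$ and $\varphi\circ\sigma=\varphi$.

*Quasiconcavity.* Fix $c\in(0,1]$ and put $\lambda=1+c$, $\mu=3-c$. The sets $B_i=\{b_i\ge c\}$ satisfy
$$\begin{aligned}
B_0&=\{x_1\le\mu,\ \ x_2\ge\lambda,\ \ -\mu\le x_3\le-\lambda\},\\
B_1&=\{x_1\le-\lambda,\ \ \lambda\le x_2\le\mu,\ \ x_3\ge-\mu\},\\
B_2&=\{-\mu\le x_1\le-\lambda,\ \ x_2\le\mu,\ \ x_3\ge\lambda\},
\end{aligned}$$
and $B_3=-B_0$. The set $\{\varphi\ge c\}$ is the union of the convex sets $E_i=B_i\cap\{\ell_i\ge c,\ \ell_{i+1}\ge c\}$.

On $B_0\cap B_1$, the inequality $\ell_1\ge c$ gives $-x_1\ge14$, and hence $\ell_0\ge13$ and $\ell_2\ge1$. By symmetry,
$$E_i\cap B_{i+1}=B_i\cap E_{i+1}\qquad\forall i.\tag{2}$$

We claim that two comparable points $x\in E_i$, $y\in E_j$ lie in a common $E_l$. By symmetry it suffices to take $i=0$ and $j\in\{1,2,3\}$.

- Let $j=1$. If $x\le y$ then $x\in B_1$, and if $y\le x$ then $y\in B_0$. In both cases (2) proves the claim.
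- Let $j=2$. The third coordinates force $x\le y$. Then both points lie in $B_1$, and so in $E_1$ by (2).
- Let $j=3$. Then $x_2>y_2$ and $x_3<y_3$, so the points are not comparable.

Thus $\varphi\ge\min\{\varphi(x),\varphi(y)\}$ on $[x,y]$ whenever $x\le y$. This implies that $f$ is $(C,C)$-quasiconcave.

*Distance from $\mathcal P(\mathrm{Int}(C))$.* Put
$$q_i=\sigma^i(2.1,\ 2.1,\ -2),\qquad p_i=q_i+5(q_i-q_{i-1}).$$
We have $q_0-q_{-1}=(0.1,\ 4.2,\ 0.1)$ and $p_0=(2.6,\ 23.1,\ -1.5)$. At $p_0$ the functions $b_0,\ell_0,\ell_1$ equal $0.4$, $2.9$, $22.6$, so $\varphi(p_i)\ge0.4$. All the $\ell_j$ are negative at the $q_i$, so $\varphi(q_i)=0$.

Suppose that $g\in\mathcal P(\mathrm{Int}(C))$ differs from $f$ by less than $1/20$ at these twelve points. For even $i$ we have $g(p_i)\succ g(q_i)$, so Theorem 1 gives $g_4(q_i)>g_4(q_{i-1})$.

For odd $i$, the first three components of $g$ are larger at $q_{i-1}$ than at $q_i$. If the fourth were larger too, Theorem 1 would give $g(q_i)\succ g(p_i)$, whereas $g_4(p_i)>g_4(q_i)$. Hence $g_4(q_i)\ge g_4(q_{i-1})$. Adding the six inequalities gives a contradiction. ∎

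## 4 Characterizations along Lines

Theorem 4 suggests looking for a better concept of quasiconcavity. The concepts in [4] are all tested on one segment at a time. We allow much more general tests.

**Definition 4.** A class $\mathcal Q$ of continuous functions $A\to\mathbb R^m$ is *determined by $k$ lines* if it contains every continuous $f$ with the following property: for any lines $L_1,\dots,L_k$, some member of $\mathcal Q$ coincides with $f$ on a neighbourhood of $A\cap(L_1\cup\dots\cup L_k)$.

This covers any condition imposed on all $k$-tuples of points or segments which involves values and derivatives, of any order, along them. The classes $\mathcal P(C^*)$ are determined by one line. By Theorem 3, so is $\mathcal L(C)$ when $m\le2$. From three criteria on we have the following result.

**Theorem 5.** *Let $C$ be polyhedral, $m\ge3$ and $n\ge2$, and let $A$ be bounded if $n\ge3$. For every $k\ge1$ there is a smooth $f:A\to\mathbb R^m$ such that:*

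*i) $f\notin\mathcal L(\mathrm{Int}(C))$,*

*ii) for any lines $L_1,\dots,L_k$ there are smooth $\tilde f,p:A\to\mathbb R^m$ such that $\tilde f=f$ near $A\cap(L_1\cup\dots\cup L_k)$ and $\tilde f+\eta p\in\mathcal P(C)$ for all sufficiently small $\eta>0$.*

The function has small dents placed around a circle on which one criterion is constant. In a pseudoconcave approximation, each dent forces that criterion to increase along an arc. Any $2k$ of these increases can be compensated elsewhere, but all of them together cannot. Arbitrarily long cycles play a similar role in revealed preference theory [11].

*Proof.* **Step 1: the cone.** Write $C=\{y:\alpha_j^Ty\ge0,\ j=0,\dots,r\}$, with one inequality for each facet and with facets $0$ and $1$ adjacent. Note that $r\ge2$. Take $e\in\mathrm{Int}(C)$, $b$ in the relative interior of facet $0$, and $a$ in the relative interior of the intersection of facets $0$ and $1$. A face of dimension $m-2$ lies in exactly two facets, so
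$$\alpha_0^Tb=\alpha_0^Ta=\alpha_1^Ta=0,\qquad \alpha_j^Tb>0\ \ (j\ge1),\qquad \alpha_j^Ta>0\ \ (j\ge2).$$
After scaling $a$ and renumbering, we may assume that $\alpha_j^Ta\le\alpha_j^Tb$ for all $j$, with equality for $j=2$.

**Step 2: the function.** By an affine change of variables, assume that $A$ contains the disc of radius $2$ about the origin in the $(x_1,x_2)$-plane, and that $x_3^2+\dots+x_n^2<1/4$ on $A$. Let $s=1-\|x\|^2$, and let $\theta$ be the polar angle of $(x_1,x_2)$. On $\{x\in A:|s|\le1/2\}$ we have $x_1^2+x_2^2\ge1/4$, so the first and second derivatives of $s$ and $\theta$ are bounded there.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. The Hessian of $s$ is $-2$ times the identity. Hence there is $\varepsilon_0\in(0,1/4)$ such that, for every smooth $2\pi$-periodic $\phi$,
$$\|\phi\|_{C^2}\le\varepsilon_0\quad\Longrightarrow\quad s+\chi(s)\phi(\theta)\ \text{ is strictly concave on }A.\tag{3}$$

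We now make four choices, in order.

(a) Take a smooth $2\pi$-periodic function whose derivative is $1$ outside a closed arc of length $1/k$. Multiply it by $4\gamma$, with $\gamma>0$ so small that the product $\psi$ satisfies $\|\psi\|_{C^2}\le\varepsilon_0/2$.

(b) Take an integer $N$ so large that $\tau=2\pi/N$ satisfies $\tau<1/2$ and $2\tan\tau<\gamma$.

(c) Take $\varepsilon>0$ with $\|\varepsilon\sin N\theta\|_{C^2}\le\varepsilon_0/2$ and $\varepsilon N\le\gamma/2$.

(d) Take a positive $\rho<\min\{\sin^2\tau,\,1/N,\,1/k\}$ so small that every line meets at most two of the disjoint sets
$$D_i=\{x\in A:\ |s|\le\rho,\ |\theta-i\tau|\le\rho\},\qquad i\in\mathbb Z/N\mathbb Z .$$
This is possible because the mutual distances of the $D_i$ are bounded below as $\rho\to0$, while the intersection of a line with $\{|s|\le\rho\}$ is covered by two segments of length at most $\sqrt{2\rho}$.

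There is a smooth function $\beta(s,\theta)\le0$, supported in $(-\rho,\rho)^2$, with
$$|\beta_s|\le\tfrac12,\qquad -\tfrac14\varepsilon N\le\beta_\theta\le\gamma,\qquad \nabla\beta(0,0)=(0,\gamma).\tag{4}$$
Indeed, the piecewise linear function
$$\min\Big\{0,\ \max\big\{\gamma\theta,\ \tfrac12|s|-\tfrac14\varepsilon N\theta-1\big\}-1\Big\}$$
is supported in a triangle, satisfies the bounds in (4) almost everywhere, and equals $\gamma\theta-1$ near the origin. Mollify it on a small scale to obtain $\beta^0$, and set $\beta(s,\theta)=t\beta^0(s/t,\theta/t)$ with $t>0$ small.

Let $\beta_i$ equal $\beta(s,\theta-i\tau)$ on $D_i$ and vanish elsewhere. Let $h$ be smooth and nondecreasing, with $h=0$ on $(-\infty,3/4]$ and $h(1)>0$. For a set $I$ of indices define
$$w_I=\varepsilon\chi(s)\sin N\theta+\sum_{i\in I}\beta_i,\qquad f_I=h(s)\,e+s\,b+w_I\,a .$$
We write $w$ and $f$ when $I$ contains all the indices. Since $\cos N\theta\ge1/2$ on $D_i$, (4) gives
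$$|\partial_sw_I|\le\tfrac12,\qquad \tfrac14\varepsilon N\le\partial_\theta w_I\le\tfrac32\gamma\qquad\text{on }D_i,\ i\in I.\tag{5}$$

**Step 3: proof of i).** Put
$$q_i=(\cos i\tau,\sin i\tau,0,\dots,0),\qquad q_i'=(\cos\tau)\,q_{i-1}.$$
Since $s(q_i')=\sin^2\tau\in(\rho,1/4)$, we have
$$f(0)=h(1)e+b,\qquad f(q_i')=(\sin^2\tau)\,b,\qquad f(q_i)=\beta(0,0)\,a .$$
Therefore
$$f(0)\succ f(q_i'),\qquad \alpha_j^Tf(q_i')>\alpha_j^Tf(q_i)\quad(j\ge1).\tag{6}$$

At $q_i$, the derivatives of $s$ and $\theta$ in the direction $q_i'-q_i$ are $2\sin^2\tau$ and $-\sin\tau\cos\tau$. By (4) and (b), the derivative of $s+w$ is
$$2\sin^2\tau-(\gamma+\varepsilon N)\sin\tau\cos\tau<0 .$$
Near $q_i$ we have $\alpha_2^Tf=(\alpha_2^Tb)(s+w)$. So, for small $t>0$, the point $z_i=q_i-t(q_i'-q_i)$ satisfies
$$\alpha_2^Tf(z_i)>\alpha_2^Tf(q_i).\tag{7}$$

If $f\in\mathcal L(\mathrm{Int}(C))$, some $g\in\mathcal P(\mathrm{Int}(C))$ satisfies the finitely many strict inequalities (6) and (7). Theorem 1, applied to $q_{i-1},q_i',0$, gives
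$$\alpha_0^Tg(q_{i-1})<\alpha_0^Tg(q_i').$$
Applied to $z_i,q_i,q_i'$, together with (7), it excludes $g(q_i')\succ g(q_i)$. In view of (6), this means
$$\alpha_0^Tg(q_i')\le\alpha_0^Tg(q_i).$$
Thus $\alpha_0^Tg(q_{i-1})<\alpha_0^Tg(q_i)$ for all $i$ modulo $N$, which is impossible.

**Step 4: proof of ii).** Let $I$ consist of the indices of the sets $D_i$ met by the given lines, and put $\tilde f=f_I$. Then $|I|\le2k$, and $\tilde f=f$ near the lines.

The angles $i\tau$, $i\in I$, leave a gap of length at least $\pi/k>1/k+2\rho$. We can therefore choose $\theta_0$ such that $v=\chi(s)\psi(\theta-\theta_0)$ satisfies $\partial_sv=0$ and $\partial_\theta v=4\gamma$ on every $D_i$, $i\in I$. Put $p=(s+v)e$ and $g=\tilde f+\eta p$. Define
$$c_j=\alpha_j^Tb+\eta\,\alpha_j^Te,\qquad \lambda_j=\frac{\eta\,\alpha_j^Te}{c_j},\qquad \mu_j=\frac{\alpha_j^Ta}{c_j},\qquad u_j=s+\lambda_jv+\mu_jw_I .$$
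All the $\lambda_j,\mu_j$ lie in $[0,1]$, with $\lambda_0=1$ and $\mu_0=\mu_1=0$.

Where $s\ge1/2$ we have $u_j=s$, and elsewhere $u_j\le s+\varepsilon_0<3/4$. Thus $h(s)=h(u_j)$ everywhere, and
$$\alpha_j^Tg=c_ju_j+(\alpha_j^Te)\,h(u_j).$$
The right side is a function of $u_j$ with positive derivative. So let $d=y-x\ne0$, with $u_j(y)\ge u_j(x)$ for all $j$. It suffices to prove that
$$\nabla u_j(x)^Td>0\qquad\forall j.\tag{8}$$

By (3), the function $\bar u_j=s+\lambda_jv+\mu_jw_\emptyset$ is strictly concave, and $\bar u_j\ge u_j$ because $\beta\le0$. If $j\le1$, or if $x\notin\bigcup_{i\in I}D_i$, then $\bar u_j=u_j$ near $x$. In that case $\bar u_j(y)\ge\bar u_j(x)$, and (8) follows from strict concavity.

It remains to treat $j\ge2$ and $x\in D_i$, $i\in I$. Write $\dot s,\dot\theta$ for the derivatives of $s,\theta$ at $x$ in the direction $d$. The cases $j=0,1$, already proved, read
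$$\dot s+4\gamma\dot\theta>0,\qquad \dot s+4\gamma\lambda_1\dot\theta>0.\tag{9}$$
Moreover,
$$\nabla u_j(x)^Td=(1+\mu_j\partial_sw_I)(\dot s+\kappa_j\dot\theta),\qquad \kappa_j=\frac{4\gamma\lambda_j+\mu_j\partial_\theta w_I}{1+\mu_j\partial_sw_I}.$$
By (5), the first factor is positive and
$$\mu_j\varepsilon N/6\le\kappa_j\le8\gamma\lambda_j+3\gamma .$$
As $\eta\to0$, both $\lambda_1$ and $\lambda_j$ tend to $0$, while $\mu_j$ has a positive limit. Hence $4\gamma\lambda_1<\kappa_j<4\gamma$ for all small $\eta$, uniformly in $x$. Then $\dot s+\kappa_j\dot\theta$ is a convex combination of the two positive numbers in (9). This proves (8). ∎

We can now say exactly when a characterization along lines exists.

**Corollary 1.** *Let $C$ be polyhedral and $A$ bounded. There is a class $\mathcal Q$, determined by $k$ lines for some $k$, with*
$$\mathcal L(C)\subseteq\mathcal Q\subseteq\mathcal L(\mathrm{Int}(C))$$
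*if and only if $n=1$ or $m\le2$.*

*Proof.* For $n=1$ every class is determined by one line. For $m\le2$ take $\mathcal Q=\mathcal L(C)$ and apply Theorem 3. In the remaining cases, a class determined by $k$ lines and containing $\mathcal L(C)$ contains the function of Theorem 5, which lies outside $\mathcal L(\mathrm{Int}(C))$. ∎

Note that the negative part does not depend on the choice of pointwise convergence. The approximations in Theorem 5 ii) converge locally uniformly with all their derivatives, while i) excludes approximation on a finite set. Note also that, by Theorem 2, the smooth function of Theorem 5 is locally $(\mathrm{Int}(C),C)$-quasiconcave.

## 5 Characterizations on Finite Sets

In the scalar case, finite data can be tested efficiently for generalized concavity. Condition (1) is one example, and Afriat's theorem [1] for demand data is the classical one. Some related tests, such as the test for separable preferences, are NP-hard [7]. We show that the same happens for vector pseudoconcavity.

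In this section $C=\mathbb R^m_+$. A *table* is a map $F:X\to\mathbb Q^m$ on a finite set $X\subset\mathbb Q^n$. Its entries are written in binary, and $n$ is part of the input.

**Definition 5.** A table is *interpolable* if it is the restriction of a smooth function of class $\mathcal P(C)$ on some open convex set containing $X$. It is *remote* if every function of class $\mathcal P(\mathrm{Int}(C))$, on every such set, differs from it by at least $1/2$ at some point of $X$.

**Theorem 6.** *For $m\le2$, interpolable tables can be distinguished from remote tables in polynomial time. For every fixed $m\ge3$, this problem is NP-hard.*

Call a directed graph *$q$-colourable* if its vertices can be partitioned into $q$ possibly empty sets, none containing a directed cycle. We use the following result of Klingelhoefer and Newman [10, Theorem 4.1 and its proof], obtained by a reduction from [6]:

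> It is NP-hard to distinguish $2$-colourable tournaments from tournaments which are not $3$-colourable.

Colouring a pair of points by a criterion which reverses it is an idea from the dimension theory of partial orders; see [5,13].

*Proof.* Let $m\le2$. We test (1) for each component of $F$ by linear programming. By Theorem 3, an interpolable table passes the test. By the last part of the proof of that theorem, a table which passes can be approximated arbitrarily well, so it is not remote.

Let $m\ge3$. Adding a vertex joined in both directions to all the others raises the least number of colours by one. It is therefore NP-hard to distinguish loopless directed graphs $H$ which are $(m-1)$-colourable from those which are not $m$-colourable. Deleting a vertex with no outgoing arc does not affect colourability. We may thus assume that $H$ is nonempty and that every vertex has an outgoing arc.

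**Step 1: the table.** Let $H$ have vertices $1,\dots,N$ and $L$ arcs. Put $K=2N+1$ and $M=32K$. Denote the unit vectors of $\mathbb R^{2N}$ by $x_v,y_v$, $v=1,\dots,N$.

For the $l$-th arc $(v,w)$ and $j\in\{2l-1,2l\}$, put
$$t_j=y_v+M^j(y_v-x_w),\qquad F(t_j)=(j,\dots,j,j).$$
For each vertex $v$ and $j\in\{2L+2v-1,\,2L+2v\}$, put
$$t_j=x_v+M^j(x_v-y_v),\qquad F(t_j)=(-j,\dots,-j,j).$$
The table on $X=\{t_1,\dots,t_{2L+2N}\}$ can be written in polynomial time.

Each $x_v$ lies strictly between $y_v$ and a point of $X$, and each $y_v$ lies strictly between some $x_w$ and a point of $X$. So no $x_v$ or $y_v$ is a vertex of the convex hull of all these points, and they all belong to $\mathrm{conv}\,X$.

**Step 2: if $F$ is not remote, then $H$ is $m$-colourable.** Let $g\in\mathcal P(\mathrm{Int}(C))$ differ from $F$ by less than $1/2$ on $X$.

For the $l$-th arc $(v,w)$, the points $x_w,y_v,t_{2l-1},t_{2l}$ lie on a line in this order, and $g(t_{2l})\succ g(t_{2l-1})$. Two applications of Theorem 1 give
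$$g(y_v)\succ g(x_w).\tag{10}$$

For a vertex $v$ and $j=2L+2v-1$, the points $t_{j+1},t_j,x_v,y_v$ lie on a line in this order. If $g(y_v)\succ g(x_v)$, the same argument gives $g(t_j)\succ g(t_{j+1})$, which is false in the last component. Hence $g_i(y_v)\le g_i(x_v)$ for some $i$. Give $v$ such a colour $i$.

By (10), every arc $(v,w)$ leaving a vertex of colour $i$ satisfies $g_i(x_w)<g_i(x_v)$. So no directed cycle has a single colour.

**Step 3: a pseudoconcave function from a colouring.** Let $V_1,\dots,V_{m-1}$ be a colouring of $H$. Choose numbers $\nu(v)\in\{1,\dots,N\}$ with $\nu(w)<\nu(v)$ for every arc $(v,w)$ inside a colour class. Define linear forms $\ell_1,\dots,\ell_{m-1}$ by
$$\big(\ell_i(x_v),\ \ell_i(y_v)\big)=\begin{cases}(2\nu(v),\ 2\nu(v)-1)&\text{if }v\in V_i,\\ (0,\ K)&\text{if }v\notin V_i.\end{cases}$$
For every arc $(v,w)$ and every $i$ we have $1\le\ell_i(y_v-x_w)\le K$. Therefore
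$$M^j\le\ell_i(t_j)\le2KM^j\qquad(j\le2L).\tag{11}$$
If $j>2L$ corresponds to a vertex of $V_i$, then
$$M^j\le\ell_i(t_j)\le2M^j,\qquad \ell_{i'}(t_j)=-KM^j\quad(i'\ne i).\tag{12}$$

Put $R=2KM^{2L}$. By (11) and (12), for small $\zeta>0$ the open convex set
$$A=\{x:\ \zeta\|x\|^2<1,\ \ \ell_i(x)+\ell_{i'}(x)<3R\ \ \forall i\ne i'\}$$
contains $X$.

Convolve the maximum function on $\mathbb R^{m-1}$ with an even smooth probability density supported in $[-1,1]^{m-1}$, and compose the result with $(\ell_1,\dots,\ell_{m-1})$. This gives a smooth convex function $T$ with
$$\max_i\ell_i\le T\le\max_i\ell_i+1 .$$
Its differential at each point is a convex combination of the $\ell_i$. Also, $T=\ell_i$ wherever $\ell_i$ exceeds all the other forms by at least $2$. In particular,
$$x\in A,\ \ \ell_i(x)>2R\quad\Longrightarrow\quad T=\ell_i\ \text{ near }x.\tag{13}$$

Let $\omega$ be smooth and convex, with $\omega(t)=0$ for $t\le3R$ and $\omega(t)=2t-8R$ for $t\ge5R$. Thus $\omega\ge0$ and $0\le\omega'\le2$. Define
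$$G_i=\ell_i-\omega(T)-\zeta\|x\|^2\quad(i<m),\qquad G_m=T-\zeta\|x\|^2 .$$

We claim that $G\in\mathcal P(C)$ on $A$. Let $G(y)\succeq G(x)$, with $d=y-x\ne0$. For $i<m$ the function $G_i$ is strictly concave, so $\nabla G_i(x)^Td>0$.

Put $\delta=\zeta(\|y\|^2-\|x\|^2)$. Then $\delta>-1$ and $\delta>2\zeta x^Td$. For the last component it therefore suffices to show that $\nabla T(x)^Td\ge\delta$. Our hypothesis reads
$$T(y)-T(x)\ge\delta,\qquad \ell_i(d)\ge\delta+\omega(T(y))-\omega(T(x))\quad(i<m).\tag{14}$$

If $T(x)\le3R$, then $\omega(T(x))=0$. Hence $\ell_i(d)\ge\delta$ for every $i$, and $\nabla T(x)^Td\ge\delta$.

If $T(x)>3R$, choose $i$ with $\ell_i(x)>3R-1$. The first inequality in (14) gives $\omega(T(y))-\omega(T(x))\ge-2$. The second then gives $\ell_i(y)>3R-4>2R$. By (13), $T=\ell_i$ near both $x$ and $y$, so
$$\nabla T(x)^Td=\ell_i(d)=T(y)-T(x)\ge\delta .$$
This proves the claim.

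**Step 4: if $H$ is $(m-1)$-colourable, then $F$ is interpolable.** Take $G$ from Step 3. For $j\le2L$ we have $T(t_j)\le R+1$, so $\omega(T(t_j))=0$. For $j>2L$, (12) and (13) give $16R\le M^j\le T(t_j)\le2M^j$, so
$$\tfrac32T(t_j)\le\omega(T(t_j))\le2T(t_j).$$
Together with (11), (12) and $K\ge3$, this shows that every $G_i(t_j)$, $i\le m$, has the sign of $F_i(t_j)$ and satisfies
$$\tfrac12M^j\le|G_i(t_j)|\le3KM^j .$$
Since $3K<M/2$, the numbers $|G_i(t_j)|$ increase strictly with $j$. Thus $G_i$ and $F_i$ induce the same strict order on $X$.

Choose smooth functions $\Psi_i$ with $\Psi_i'>0$ and $\Psi_i(G_i(t_j))=F_i(t_j)$ for all $j$. Then $(\Psi_1\circ G_1,\dots,\Psi_m\circ G_m)$ belongs to $\mathcal P(C)$ and interpolates $F$. ∎

**Corollary 2.** *Let $C=\mathbb R^m_+$, with $m\ge3$ fixed and $n$ part of the input. For every $C^*$, it is NP-hard to decide whether a table is the restriction of a $(C^*,\mathrm{Int}(C))$-pseudoconcave function on some open convex set.*

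*Proof.* An interpolable table is such a restriction, and a remote table is not. ∎

## 6 Further Remarks

For $C^*=\mathrm{Int}(C)$, Corollary 2 also holds when the function must be defined on the whole space. Indeed, take $\zeta=0$ in the definition of $G$. Its first $m-1$ components are concave. Moreover, $G(y)\succ G(x)$ implies $\ell_i(y-x)>0$ for every $i$, and hence $\nabla T(x)^T(y-x)>0$. So $G\in\mathcal P(\mathrm{Int}(C))$ on $\mathbb R^{2N}$, and Step 4 is unchanged.

Three questions remain open. The proof of Theorem 5 uses a flat face of the cone, and we do not know whether its conclusion holds for the Lorentz cone. We do not know whether a continuous $(C,C)$-quasiconcave function can fail to be a limit when $C=\mathbb R^3_+$. Finally, Theorem 6 does not settle the complexity of interpolation for a fixed number of variables.
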